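# Minimax Errors-in-variables Fréchet Regression Above and Below the PCA Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Fréchet regression predicts a metric-space-valued response from Euclidean covariates. For low-rank covariates observed with noise, Song and Han bounded the effect of the noise on a thresholding estimator by the noise-to-signal ratio to the power $1/\alpha$, where $\alpha$ is the growth exponent of the Fréchet objective. We improve this result in two ways. For arbitrary noise and a threshold placed in a spectral gap, we raise the exponent to $1/(\alpha-1)$. For independent noise, we determine the minimax rate.

Let $\theta$ be the smallest signal eigenvalue, $\sigma^2$ the noise level, and $p\ge n$ the dimension. The earlier bound vanishes only if $\theta\gg\sigma^2p/n$. We construct a spectral filter whose error, for polylogarithmic rank and up to logarithmic factors, is

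$$\Big(\delta+n^{-\frac2\pi\arctan\sqrt t}\Big)^{1/(\alpha-1)},\qquad t=\min\Big\{1,\frac{\theta}{\sigma^2\sqrt{p/n}}\Big\}.$$

Here $\delta\le\sigma^2/\theta$ measures the uncertainty about the noise covariance. A matching lower bound holds for every $\alpha\ge2$ once the rank may be as large as $\log^2n$. In that case, consistent estimation is possible exactly when $\delta\to0$ and $\theta\gg\sigma^2\sqrt{p/n}/\log^2n$. This range includes signals too weak for principal component analysis to detect.

## 1 Introduction

Many regression problems have responses, such as distributions or covariance matrices, that lie in a metric space. Global Fréchet regression [2] predicts them by a weighted Fréchet mean. The weights involve the inverse covariance of the covariates, so the method is sensitive to both high dimension and measurement error.

Song and Han [1] addressed this by singular value thresholding (SVT). Let $\mathbf X,\mathbf Z\in\mathbb R^{n\times p}$ be the true and observed covariate matrices. Their de-noising theorem [1, Theorem 3] compares the estimates computed from the two:

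$$d\big(\hat\varphi^{(\lambda)}_{\mathbf Z}(x),\hat\varphi^{(\lambda)}_{\mathbf X}(x)\big)\lesssim\Big(\frac{\|\mathbf Z-\mathbf X\|}{s_+}\,\big(2\|x-\bar X\|_{\hat\Sigma_X}+1\big)\Big)^{1/\alpha}.\tag{1}$$

Here $s_+$ is the smallest retained singular value, and $x$ is an error-free point in the affine span of the true covariates. If the noise entries are independent with variance $\sigma^2$ and the weakest signal eigenvalue is $\theta$, then (1) is informative only when $\theta\gg\sigma^2(1+p/n)$. We ask whether the exponent is the right one, and how much signal the problem requires.

### 1.1 Contributions

First, we replace $1/\alpha$ in (1) by $1/(\alpha-1)$, for the same estimator and arbitrary noise (Theorem 1). The bound involves the spectral gap at the threshold. We show that (1) also needs such a gap, and that no estimator has a better exponent when $\alpha\ge2$.

Second, we introduce an *extrapolation filter* and bound its error under independent noise (Theorem 2). This is our main result. The dimension drops out of the rate as soon as $\theta\ge\sigma^2\sqrt{p/n}$, the threshold at which PCA begins to detect a spike [12, 13]. Below that threshold the sampling error remains polynomial, with an explicit exponent.

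Third, we prove a matching minimax lower bound (Theorem 3). Together these results give a necessary and sufficient condition for consistency (Corollary 1).

### 1.2 Related work

**Metric-space-valued responses.** Growth and entropy conditions are the usual route to rates for Fréchet means and regression [2, 3]. Factor structure has also been used for feature screening with such responses [4]. We know of no earlier improvement of (1), or minimax theory for its setting.

**Errors-in-variables and principal component regression.** For scalar responses, the guarantees for principal component regression in [5, 6, 7] require the signal singular values to dominate the norm of the noise, as (1) does. Zhao [8] corrects the inflation of the retained eigenvalues when the leading components separate from the bulk. Dang, Patil and Rinaldo [9] find minimax rates for prediction from *noisy* test covariates when $p\asymp n$. That target differs from the one in [1] and here.

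**Functional estimation in high dimensions.** Kong and Valiant [10] estimate regression functionals by approximating an inverse covariance with polynomials. The result closest in kind to ours is due to Lu [11]. For a linear model with exactly observed covariates, unknown design covariance and a fixed ratio $p/n>1$, Lu obtains a minimax exponent for a linear functional in terms of elliptic integrals. Our problem has latent low-rank covariates, no upper bound on their eigenvalues or on $p/n$, and metric-space responses.

**Sources of the techniques.** Theorem 1 combines Wedin's perturbation argument [14] with a standard stability argument for minimizers [15]. Contour integrals involving the empirical Stieltjes transform were used for covariance estimation by Mestre [16]. Lemma 1 is a coarse form of the anisotropic local law [17], proved here for arbitrary $p/n$. Damping a Cauchy integral on part of a boundary is the idea behind the Carleman–Goluzin–Krylov formula [18]. Lemma 3 follows the combination of duality and complex analysis in Polyanskiy, Suresh and Wu [19].

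### 1.3 Organization

Section 2 fixes notation, and Section 3 defines the problem and the estimator. Section 4 states the results, Section 5 gives an example, and Section 6 discusses limitations. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_\Sigma=(x^\top\Sigma^\dagger x)^{1/2}$. Transposition never includes complex conjugation. A matrix $\mathbf Z$ with rows $Z_i^\top$ has row mean $\bar Z$, centered version $\mathbf Z_c$, and covariance $\hat\Sigma_Z=\mathbf Z_c^\top\mathbf Z_c/n$. Throughout,

$$\ell=\log n,\qquad\eta=1/\ell,\qquad\omega(a)=\tfrac4\pi\arctan\sqrt a\quad(0\le a\le1).$$

Constants $c,C,n_0$ depend only on the quantities $D,C_g,\alpha,C_e,K$ of Section 4.1. We write $a\lessapprox b$, or $a=\tilde O(b)$, if $|a|\le\ell^kb$ for an absolute constant $k$ and all $n\ge n_0$.

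### 2.2 Global Fréchet regression

Let $(X,Y)$ take values in $\mathbb R^p\times\mathcal M$, where $(\mathcal M,d)$ is a metric space. Let $X$ have mean $\mu$ and covariance $\Sigma$. The global Fréchet regression function $\varphi(x)$ is the minimizer of

$$R(y)=\mathbb E\big[w(X)\,d^2(Y,y)\big],\qquad w(X)=1+(X-\mu)^\top\Sigma^\dagger(x-\mu).$$

For fixed $x$, put $y^*=\varphi(x)$ and $f_y=d^2(\cdot,y)-d^2(\cdot,y^*)$.

## 3 Problem and methodology

### 3.1 Problem formulation

The pairs $(X_i,Y_i)$, $i\le n$, are IID. We observe $Y_i$ and $Z_i=X_i+\varepsilon_i$, and write $\mathbf E=\mathbf Z-\mathbf X$. Given $x$, we estimate $\varphi(x)$ under the loss $d$.

A *filter* $\psi:[0,\infty)\to\mathbb R$ defines an estimator as a minimizer of

$$\hat R(y)=\frac1n\sum_i\hat w_i\,d^2(Y_i,y),\qquad\hat w=\mathbf 1+\mathbf Z_c\,\psi(\hat\Sigma_Z)(x-\bar Z).\tag{2}$$

The SVT estimator $\hat\varphi^{(\lambda)}_{\mathbf Z}$ of [1] uses $\psi(s)=s^{-1}1\{s>\lambda\}$.

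### 3.2 Fréchet regression with an extrapolation filter

Suppose the nonzero eigenvalues of $\Sigma$ are at least $\theta$, and the noise covariance has its spectrum in $[\sigma_0^2,\sigma^2]$. The choice $\sigma_0=0$ is always allowed. Set

$$\delta=\frac{\sigma^2-\sigma_0^2}{\theta},\qquad t=\min\Big\{1,\frac{\theta}{\sigma^2\sqrt{1\vee(p/n)}}\Big\}.$$

Divide all covariates, including $x$, by $\sqrt{\theta/t}$. This leaves $\delta$, $t$ and the target unchanged, and gives

$$\theta=t,\qquad\sigma^2\le1,\qquad p\sigma^4\le n.\tag{3}$$

**Motivation.** Let $\hat m(z)=n^{-1}\operatorname{tr}(\mathbf Z_c\mathbf Z_c^\top/n-z)^{-1}$. The ridge filter $1/(s-z)$, applied to the sample, acts like the population ridge filter with parameter $\zeta=-1/\hat m(z)$. We would like $\zeta=\sigma_0^2$, but can only guarantee values outside a disk of radius about one around that point. Cauchy's formula recovers the value at the center, except that signal eigenvalues in $[t,1]$ create poles inside the disk. We therefore insert a factor that is small wherever a pole can occur.

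**Definition 1 (Extrapolation filter).** Fix a tuning parameter $\tau\in(0,1]$. Put $T=\log(1/\tau)$ and $\rho=1+\eta+\delta$. For $|u|\le1$, let

$$\Theta_a(u)=\frac4\pi\arctan\sqrt{\frac{a-u}{1-au}},\qquad q(u)=(1-u)\,\frac{\cosh(T\Theta_{t/\rho}(u))}{\cosh(T\omega(t/\rho))}\,\exp\Big(\frac9{1+\eta}-\frac9{1+\eta-u^2}\Big).$$

Let $\mathcal A=\{\vartheta\in(0,\pi):\sin\vartheta\ge\eta\}$ and $\zeta_\vartheta=\sigma_0^2+\rho e^{i\vartheta}$. Choose $\hat z_\vartheta$ measurably to minimize $|\hat m(z)+1/\zeta_\vartheta|$ over $\operatorname{Im}z\ge\eta^2$, to within $1/n$. The estimator $\hat\varphi_\tau(x)$ is given by (2) with

$$\psi(s)=\frac1\pi\operatorname{Re}\int_{\mathcal A}\frac{q(e^{i\vartheta})}{s-\hat z_\vartheta}\,d\vartheta.$$

As with SVT, the weights are computed from one singular value decomposition and do not involve the responses.

## 4 Main results

### 4.1 Model assumptions and examples

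- **(C0) Existence.** $\mathcal M$ is separable with diameter at most $D$. The minimizers under discussion exist and are measurable.
- **(C1) Growth.** For some $\alpha>1$, we have $R(y)-R(y^*)\ge C_g\,d(y,y^*)^\alpha$ for all $y$.
- **(C2) Complexity.** For all $y_1,\dots,y_n\in\mathcal M$, $a\in\mathbb R^n$ and $s>0$, and independent random signs $\chi_i$,
$$\Big\|\sup_{d(y,y^*)\le s}\Big|\sum_i\chi_ia_if_y(y_i)\Big|\Big\|_{L^2}\le C_e\,s\,\|a\|.$$
- **(C3) Covariates.** We have $1\le\operatorname{rank}\Sigma\le r$, the nonzero eigenvalues of $\Sigma$ are at least $\theta$, and $x-\mu\in\operatorname{range}\Sigma$. Moreover, $\|u^\top(X-\mu)\|_{L^8}\le K\|u^\top(X-\mu)\|_{L^2}$ for all $u$.
- **(C4) Noise.** The errors $\varepsilon_i=A\xi_i$ are IID and independent of the pairs $(X_j,Y_j)$. The coordinates of $\xi_i$ are independent and centered, with unit variance and sub-Gaussian norm at most $K$. The unknown covariance $\Gamma=AA^\top$ satisfies $\sigma_0^2I\preceq\Gamma\preceq\sigma^2I$.

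The growth condition of [1], which has a radius $D_g$, implies (C1) after multiplying $C_g$ by $(1\wedge D_g/D)^\alpha$. Condition (C2) holds if the entropy integral of [1] is bounded at all radii.

Every bounded closed convex subset of a separable Hilbert space satisfies (C0)–(C2) with $\alpha=2$. Examples are correlation matrices and distributions on a compact interval with the 2-Wasserstein metric. Appendix A verifies these facts and constructs a compact test space $\mathcal M_\alpha$ for each $\alpha\ge2$, with $\mathcal M_2=[-1,1]$.

### 4.2 Theorem statements

#### 4.2.1 Arbitrary noise

Pool the singular values of $\mathbf X_c$ and $\mathbf Z_c$. Let $s_+$ be the smallest one exceeding $\sqrt{n\lambda}$, and $s_-$ the largest one not exceeding it. If there is none, set $s_+=\infty$ or $s_-=0$, respectively.

**Theorem 1 (De-noising with the sharp exponent).** *Assume (C0). Suppose the objective defining $\hat\varphi^{(\lambda)}_{\mathbf X}(x)$ satisfies the inequality in (C1) around its minimizer. If $x-\bar X$ lies in the row space of $\mathbf X_c$, then*

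$$d\big(\hat\varphi^{(\lambda)}_{\mathbf Z}(x),\hat\varphi^{(\lambda)}_{\mathbf X}(x)\big)\le\Big(\frac{2D}{C_g}\cdot\frac{\|\mathbf Z-\mathbf X\|}{s_+-s_-}\cdot\big(2\|x-\bar X\|_{\hat\Sigma_X}+1\big)\Big)^{1/(\alpha-1)}.$$

*For $\alpha\ge2$, no estimator based on the noisy data satisfies such a bound on $\mathcal M_\alpha$ with a larger exponent.*

**Remarks on Theorem 1.** If $s_-\le s_+/2$ and $\alpha=2$, the bound is the square of (1), up to constants.

Without a gap, (1) itself fails. Take $\mathcal M=[-1,1]$, $\mathbf X=(1,-1)^\top$, $Y_i=X_i$, $\mathbf Z=(1+e)\mathbf X$ and $\lambda=x=1$. The two estimates are $0$ and $1/(1+e)$, whereas the right side of (1) tends to zero as $e\downarrow0$.

#### 4.2.2 Independent noise

**Theorem 2 (Upper bound).** *Assume (C0)–(C4), $n\ge n_0$ and $r\le n^{1/3}$. There is an absolute constant $c_0$ with the following property. If $\ell^{c_0}\sqrt{r/n}\le\tau\le1$, then with probability at least $1-1/\log n$,*

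$$d\big(\hat\varphi_\tau(x),\varphi(x)\big)\le C\Big\{\big(1+\|x-\mu\|_\Sigma\big)\big(\delta+\tau^{\omega(t)}\big)\Big\}^{1/(\alpha-1)}.$$

For the lower bound, let $\mathcal P$ be the class of pairs (distribution, $x$) with responses in $\mathcal M_\alpha$ that satisfy (C0)–(C4) and $\|x-\mu\|_\Sigma\le1$. The constants $D,C_g,C_e,K$ are fixed at suitable values depending only on $\alpha$. An estimator may use the data, $x$, and all parameters of the class.

**Theorem 3 (Lower bound).** *Let $\alpha\ge2$, $p\ge n\ge n_0$ and $r\ge\log^2n$. For all $\theta,\sigma>0$ and $0\le\sigma_0\le\sigma$,*

$$\inf_{\hat\varphi}\sup_{\mathcal P}\ \mathbb P\Big(d\big(\hat\varphi,\varphi(x)\big)\ge c\,\big\{(\delta\wedge1)+(n\log^{10}n)^{-\omega(t)/2}\big\}^{1/(\alpha-1)}\Big)\ge\frac14.$$

*This holds even if the covariates and errors are required to be Gaussian.*

**Corollary 1.** *Let $\alpha\ge2$, $p\ge n$ and $\log^2n\le r\le n^{1/3}$. Uniformly consistent estimation over $\mathcal P$ is possible if and only if*

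$$\delta\to0\qquad\text{and}\qquad\frac{\theta\log^2n}{\sigma^2\sqrt{p/n}}\to\infty.$$

*If $r$ is polylogarithmic, the minimax rate is $\{(\delta\wedge1)+n^{-\omega(t)/2}\}^{1/(\alpha-1)}$ up to logarithmic factors.*

*Proof.* For the first claim, take $\tau=n^{-1/4}$ and use $\omega(t)\asymp\sqrt t$ in both theorems. For the second, take $\tau=\ell^{c_0}\sqrt{r/n}$. ∎

**Remarks on Theorem 2.** The theorem places no restriction on $p/n$ or on the largest signal eigenvalue, and assumes no model for $Y$ given $X$.

Consider balanced low-rank covariates as discussed in [1], so that $\theta\asymp p/r$, $\sigma\asymp1$ and $r\ll n\wedge p$. Let $\alpha=2$ and $\|x-\mu\|_\Sigma\lesssim1$. Then (1) gives $(r/n+r/p)^{1/4}$, and Theorem 1 gives $(r/n+r/p)^{1/2}$. For $r\le n^{1/3}$, Theorem 2 gives $O(r/p)+\tilde O(\sqrt{r/n})$, including the sampling error.

If the noise is isotropic with known variance, then $\delta=0$. A polynomial rate then holds for $p\asymp n$ at every fixed signal strength, however small.

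### 4.3 Proof sketches

**Theorem 1.** We compare increments of the two objectives. An increment carries a factor of the distance between the minimizers, which lowers $\alpha$ to $\alpha-1$.

**Theorem 2.** The ridge weights solve a linear system of size $2r+1$ whose coefficients are bilinear forms in the resolvent of the noise. These forms concentrate at rate $n^{-1/2}$. The factor $q$ amplifies this error by $\tau^{\omega-1}$ and leaves a bias of order $\tau^\omega$. The exponent $\omega(t)$ is the harmonic measure of the unit circle, seen from the origin, in the disk slit along $[t,1]$.

**Theorem 3.** Duality on the same slit disk yields a signed set of spikes with small moments and large total mass. We give the spike directions a prior whose posterior is nearly Gaussian. The distance between the two hypotheses then reduces to an explicit Gaussian divergence.

## 5 An example

The condition $\theta\gg\sigma^2p/n$ reflects a limitation of SVT itself. Let $\mathcal M=[-1,1]$ and $U\sim N(0,1)$. Take $X=\sqrt\theta\,Ue_1$, $Y=\operatorname{sign}U$, $\varepsilon\sim N(0,I_p)$ and $x=\sqrt\theta\,e_1$. Then $\varphi(x)=\sqrt{2/\pi}$.

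Suppose $p/n\to\infty$ and $\theta=o(p/n)$. Applying (F3) of Appendix C to the last $p-1$ columns shows that, with probability tending to one, all nonzero eigenvalues of $\hat\Sigma_Z$ exceed $p/(2n)$. The SVT weights then satisfy, for every $\lambda$,

$$\|\hat w-\mathbf 1\|\le(2n/p)\,\|\mathbf Z_c(x-\bar Z)\|.$$

Since $\bar Z$ and $\mathbf Z_c$ are independent,

$$n^{-1}\mathbb E\|\mathbf Z_c(x-\bar Z)\|^2\le\theta(\theta+1)+\{(\theta+1)^2+p\}/n=o(p^2/n^2).$$

Hence $\sup_\lambda|\hat\varphi^{(\lambda)}_{\mathbf Z}(x)|\to0$ in probability. SVT is inconsistent for every choice of threshold.

For instance, let $p=n^2$, $\sigma=1$ and $\sigma_0=0$. SVT fails whenever $\theta=o(n)$. Theorem 2 gives error $\tilde O(n^{-1/2})$ at $\theta=\sqrt n$, and $\tilde O(n^{-1/3})$ at $\theta=\sqrt n/3$.

## 6 Discussion

Errors-in-variables Fréchet regression does not require recovery of the principal components. The error-free point $x$ lies in the signal subspace, and the extrapolation filter uses this information even when the spectrum has no outliers.

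Several limitations remain. Unlike Theorem 1, Theorem 2 needs exact low rank, independent noise, and the bounds $\theta,\sigma_0,\sigma$. The lower bound allows rank $\log^2n$, so it does not exclude faster rates at bounded rank. We have not optimized the logarithmic factors or tested the filter numerically.

## Appendix A. Verification of the model assumptions

**Entropy.** Suppose $\int_0^1\{1+\log\mathfrak N(B(y^*,s),su)\}^{1/2}du\le J$ for all $s>0$, where $\mathfrak N$ is the covering number. Since $|f_y-f_{y'}|\le2D\,d(y,y')$, the process in (C2) is sub-Gaussian for the metric $2D\|a\|d$. Dudley's inequality [20, Section 8.1] gives (C2) with $C_e$ an absolute multiple of $DJ$.

**Hilbert spaces.** Place the origin at $y^*$, so that $f_y(y_i)=\|y\|^2-2\langle y_i,y\rangle$. The supremum in (C2) is at most $Ds|\sum\chi_ia_i|+2s\|\sum\chi_ia_iy_i\|$, which gives $C_e=3D$. Any objective whose weights have mean one equals a constant plus the squared distance to the weighted mean. Projection onto a closed convex set then gives (C0) and (C1), with $C_g=1$ and $\alpha=2$.

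**Test spaces.** Let $\mathcal M_2=[-1,1]$ and $o_\pm=\pm1$. For $\alpha>2$, adjoin two new points $o_\pm$ to $[-1,1]$. With $A_0=(\alpha+1)^2$, set

$$d^2(o_\pm,u)=A_0+|u|^\alpha\mp u,\qquad d^2(o_+,o_-)=3A_0.$$

This is a metric, because $d(o_\pm,\cdot)$ is 1-Lipschitz with values in $[\sqrt{A_0-1},\sqrt{A_0+2}]$ and $3A_0\le4(A_0-1)$. Both kinds of space are compact and satisfy the entropy bound.

Suppose $Y=o_S$ for a random sign $S$, and $\kappa=\mathbb E[w(X)S]$ satisfies $|\kappa|\le1/4$. For $\alpha=2$, we have $R(u)=1+u^2-2\kappa u$. For $\alpha>2$, we have $R(u)=A_0+|u|^\alpha-\kappa u$ and $R(o_\pm)\ge9A_0/8$. Uniform convexity of $|u|^\alpha$ gives (C1), with a constant depending only on $\alpha$. In both cases, for some $c_\alpha>0$,

$$\varphi(x)=c_\alpha\operatorname{sign}(\kappa)\,|\kappa|^{1/(\alpha-1)}.\tag{4}$$

## Appendix B. Proof of Theorem 1

**Step 1: Singular subspaces.** Let $P_X,P_Z$ project onto the retained left singular spaces, and $\Pi_X,\Pi_Z$ onto the right ones. Let $\mathbf Z_1=P_Z\mathbf Z_c$. Put $a=\|(I-P_X)P_Z\|$ and $b=\|(I-\Pi_X)\Pi_Z\|$. We have

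$$(I-P_X)P_Z=(I-P_X)\{\mathbf X_c(I-\Pi_X)+\mathbf E_c\}\Pi_Z\mathbf Z_1^\dagger,$$

so $a\le(s_-b+\|\mathbf E\|)/s_+$. Transposing the matrices gives the same inequality with $a$ and $b$ exchanged. Hence $a\le\|\mathbf E\|/(s_+-s_-)$. Exchanging $\mathbf X$ and $\mathbf Z$, we obtain

$$\|P_Z-P_X\|=\max\{\|(I-P_X)P_Z\|,\|(I-P_Z)P_X\|\}\le\frac{\|\mathbf E\|}{s_+-s_-}.$$

**Step 2: Weights.** Write $x-\bar X=\mathbf X_c^\top v/\sqrt n$ with $\|v\|=\|x-\bar X\|_{\hat\Sigma_X}$. The two weight vectors satisfy

$$\frac{w^X-\mathbf 1}{\sqrt n}=P_Xv,\qquad\frac{w^Z-\mathbf 1}{\sqrt n}=P_Zv-(\mathbf Z_1^\dagger)^\top\Big(\mathbf E_c^\top v+\frac{\mathbf E^\top\mathbf 1}{\sqrt n}\Big).$$

Therefore $\|w^Z-w^X\|/\sqrt n\le(2\|v\|+1)\|\mathbf E\|/(s_+-s_-)$.

**Step 3: Minimizers.** Let $y_X,y_Z$ be the two estimates. By growth and the optimality of $y_Z$,

$$C_g\,d(y_Z,y_X)^\alpha\le\frac1n\sum_i(w_i^X-w_i^Z)\{d^2(Y_i,y_Z)-d^2(Y_i,y_X)\}\le2D\,d(y_Z,y_X)\frac{\|w^Z-w^X\|}{\sqrt n}.$$

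This proves the bound.

**Step 4: Sharpness.** On $\mathcal M_\alpha$, take $\mathbf Z=(1,-1)^\top$, responses $(o_+,o_-)$, and $x=\lambda=0$. For $0<e\le1/4$, both designs $\mathbf X=\mathbf Z\mp e\mathbf 1$ have $\|\mathbf E\|/(s_+-s_-)=e$. By (4), applied to the empirical distribution, their noise-free estimates are $\pm c_\alpha e^{1/(\alpha-1)}$. The observed data coincide, so every estimator is at distance at least $c_\alpha e^{1/(\alpha-1)}$ from one of them. ∎

## Appendix C. The resolvent of the noise

We use three standard facts.

- **(F1)** If $\xi$ has independent, centered, unit-variance coordinates with sub-Gaussian norm at most $K$, then $\|B\xi\|\le\|B\|_F+C\|B\|\sqrt s$ with probability at least $1-2e^{-s}$ [20, Theorem 6.3.2]. Direct expansion also gives $\operatorname{Var}(\xi^\top B\xi)\le C\|B\|_F^2$.
- **(F2)** For $n\times p$ matrices $M,M'$, the spectral distribution functions of $MM^\top$ and $M'M'^\top$ differ by at most $\operatorname{rank}(M-M')/n$ [21, Theorem A.44].
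- **(F3)** For $k\le k'$, all singular values of a $k\times k'$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt{k'}$, with probability at least $1-2e^{-s^2/2}$ [22, Theorem II.13].

Assume (C4) and (3). The eigenvalues $\gamma_j$ of $\Gamma$ then satisfy $\gamma_j\le1$ and $\sum\gamma_j^2\le n$. Put $\bar\gamma=\operatorname{tr}\Gamma/n$, and define

$$Q=(\mathbf E\mathbf E^\top/n-z)^{-1},\qquad m=m(z)=\mathbb E\operatorname{tr}Q/n,\qquad\zeta(z)=-1/m(z),$$

$$\Psi(\zeta)=\bar\gamma+\zeta+\frac1n\sum_j\frac{\gamma_j^2}{\zeta-\gamma_j}.$$

We have $\|Q\|,|m|\le1/\operatorname{Im}z$. Jensen's inequality gives $\operatorname{Im}m\ge|m|^2\operatorname{Im}z$, that is, $\operatorname{Im}\zeta(z)\ge\operatorname{Im}z$. Since $(1+m\gamma_j)^{-1}=\zeta/(\zeta-\gamma_j)$, it follows that $\|(I+m\Gamma)^{-1}\|\le1+1/\operatorname{Im}z$.

**Lemma 1.** *The following hold uniformly over $\operatorname{Im}z\ge\ell^{-11}$.*

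*(a) We have $\|\operatorname{tr}Q/n-m\|_{L^2}\lessapprox n^{-1/2}$. If $(g_i,g_i',\varepsilon_i)$ are IID, with complex scalars $g_i,g_i'$ of $L^8$ norm at most $C$, then*

$$\Big\|\frac{g^\top Qg'}n-m\,\mathbb E[g_1g_1']+m^2\,\mathbb E[g_1\varepsilon_1]^\top(I+m\Gamma)^{-1}\mathbb E[g_1'\varepsilon_1]\Big\|_{L^2}\lessapprox n^{-1/2}.$$

*(b) $|z-\bar\gamma-\zeta(z)|\le1/\operatorname{Im}z+|\zeta(z)|/2$.*

*(c) Suppose $\operatorname{Im}\zeta_0\ge\ell^{-10}$, $|\zeta_0|\le\ell^3$ and $\min_j|\zeta_0-\gamma_j|\ge1+\eta$. Then $z=\Psi(\zeta_0)$ satisfies $\operatorname{Im}z\ge\eta\operatorname{Im}\zeta_0$ and $|\zeta(z)-\zeta_0|\lessapprox n^{-1/2}$.*

*(d) With probability at least $1-4/n$, simultaneously for all such $z$ and all real $M$ with $\operatorname{rank}(M-\mathbf E)\le\sqrt n$,*

$$\big|n^{-1}\operatorname{tr}(MM^\top/n-z)^{-1}-m(z)\big|\lessapprox n^{-1/2}.$$

*Proof.* **Step 1: Variances.** Let $\nu=\|\mathbf E\Gamma^{1/2}\|/\sqrt n$. For a unit vector $u\in\mathbb R^n$, apply (F1) to $\sum_iu_i\xi_i$ with $B=\Gamma^{1/2}A$. A union bound over a $1/2$-net of size $5^n$ shows that every fixed moment of $\nu$ is bounded by a constant.

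Write $\mathcal B(g,g')=g^\top Qg'/n$ and $\beta_g=\mathbf E^\top Qg/n$. A superscript $(i)$ means that observation $i$ is deleted, with the normalization $1/n$ kept. Put $\tilde g_i=g_i-\varepsilon_i^\top\beta_g^{(i)}$. Block inversion gives

$$(Qg)_i=Q_{ii}\tilde g_i,\qquad\mathcal B(g,g')-\mathcal B^{(i)}(g,g')=Q_{ii}\tilde g_i\tilde g_i'/n.\tag{5}$$

We have $\|\Gamma^{1/2}\beta_g^{(i)}\|\le\nu\|g\|/(\sqrt n\operatorname{Im}z)$, and $\varepsilon_i$ is independent of $\beta_g^{(i)}$. Hölder's inequality gives $\|\tilde g_i\|_{L^4}\lessapprox1$, so $\|\mathcal B-\mathcal B^{(i)}\|_{L^2}\lessapprox1/n$. By the Efron–Stein inequality, $\mathcal B$ has standard deviation $\tilde O(n^{-1/2})$. The same then holds for $\mathcal B^{(1)}$.

**Step 2: Diagonal entries.** Let $P=I-\mathbf E^{(1)\top}Q^{(1)}\mathbf E^{(1)}/n$. Then

$$1/Q_{11}=-z+\varepsilon_1^\top P\varepsilon_1/n,\qquad\|\Gamma^{1/2}P\Gamma^{1/2}\|_F\le\sqrt n\,(1+\nu^2/\operatorname{Im}z).$$

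By (F1), $\varepsilon_1^\top P\varepsilon_1/n$ is within $\tilde O(n^{-1/2})$ in $L^2$ of

$$\frac1n\operatorname{tr}\Gamma P=\bar\gamma-\frac1n\sum_{\gamma_j>0}\gamma_j^2\,\mathcal B^{(1)}(g^j,g^j).\tag{6}$$

Here $g^j=\mathbf Ee_j/\sqrt{\gamma_j}$, where $e_j$ are orthonormal eigenvectors of $\Gamma$. By Step 1, (6) has standard deviation $\tilde O(n^{-1/2})$.

Put $b=\mathbb E[1/Q_{11}]$. We have shown that $\|1/Q_{11}-b\|_{L^2}\lessapprox n^{-1/2}$. Both $1/Q_{11}$ and $b$ have imaginary part at most $-\operatorname{Im}z$, and $m=\mathbb EQ_{11}$. Hence

$$\|Q_{11}-m\|_{L^2}\lessapprox n^{-1/2},\qquad|1-mb|\lessapprox n^{-1/2}.\tag{7}$$

This proves the first claim of (a).

**Step 3: Means.** Put $\bar\beta=\mathbb E\beta_{g'}^{(1)}$. By (5) and (7),

$$\mathbb E\mathcal B(g,g')=\mathbb E[g_1Q_{11}\tilde g_1']=m\big(\mathbb E[g_1g_1']-\mathbb E[g_1\varepsilon_1]^\top\bar\beta\big)+\tilde O(n^{-1/2}).\tag{8}$$

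Apply (8) to $g=\mathbf Eu$ for an arbitrary unit vector $u\in\mathbb C^p$. Its left side is then $u^\top\bar\beta+\tilde O(1/n)$. This gives

$$\|(I+m\Gamma)\bar\beta-m\,\mathbb E[g_1'\varepsilon_1]\|\lessapprox n^{-1/2}.$$

Solve for $\bar\beta$ and substitute in (8), using $\|\mathbb E[g_1\varepsilon_1]\|\le C$. Together with Step 1, this proves (a).

**Step 4: Parts (b) and (c).** By (a), $\mathbb E\mathcal B^{(1)}(g^j,g^j)=m/(1+m\gamma_j)+\tilde O(n^{-1/2})$. Write $\zeta=\zeta(z)$. Then (6) gives $b=-z+\Psi(\zeta)-\zeta+\tilde O(n^{-1/2})$. By (7),

$$|\Psi(\zeta)-z|\lessapprox|\zeta|n^{-1/2}.\tag{9}$$

Since $|\Psi(\zeta)-\bar\gamma-\zeta|\le1/\operatorname{Im}z$, part (b) follows.

For (c), put $\mathcal I(\zeta)=n^{-1}\sum\gamma_j^2/|\zeta-\gamma_j|^2$, so that $\operatorname{Im}\Psi(\zeta)=(1-\mathcal I(\zeta))\operatorname{Im}\zeta$. The first claim follows from $\mathcal I(\zeta_0)\le(1+\eta)^{-2}\le1-\eta$.

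Next, $|z-\bar\gamma|\le|\zeta_0|+1$, so (b) gives $|\zeta|\lessapprox1$. Then (9) forces $\operatorname{Im}\Psi(\zeta)>0$, and hence $\mathcal I(\zeta)<1$. By Cauchy–Schwarz,

$$|\Psi(\zeta)-\Psi(\zeta_0)|\ge|\zeta-\zeta_0|\big(1-\sqrt{\mathcal I(\zeta)\mathcal I(\zeta_0)}\big)\ge\tfrac\eta2|\zeta-\zeta_0|.$$

Together with (9), this proves (c).

**Step 5: Part (d).** Let $F_n$ be the spectral distribution function of $\mathbf E\mathbf E^\top/n$. By (F2), changing one row changes $F_n$ by at most $1/n$. Apply the bounded differences inequality at the $j/n$-quantiles of $\mathbb EF_n$ and at their left limits. This gives $\|F_n-\mathbb EF_n\|_\infty\le\sqrt{\ell/n}+1/n$ with probability at least $1-4/n$.

By (F2), replacing $\mathbf E$ with $M$ adds at most $n^{-1/2}$. Finally, integration by parts bounds the difference of two Stieltjes transforms by $\pi/\operatorname{Im}z$ times the uniform distance between the distribution functions. ∎

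## Appendix D. Proof of Theorem 2

We work under (3). If $\delta>1$ or $t<\ell^{-2}$, then $\delta+\tau^{\omega(t)}\ge c$, and the theorem follows from $d\le D$. So assume $\delta\le1$ and $t\ge\ell^{-2}$. We may also take $r=\operatorname{rank}\Sigma$. Put $\omega'=\omega(t/\rho)$.

### D.1 Properties of the filter

**Lemma 2.** *We have $|q|\le C\tau^{\omega'-1}$ on the unit circle. Moreover, the function*

$$\Phi(s)=\frac1\pi\operatorname{Re}\int_{\mathcal A}q(e^{i\vartheta})\frac{s}{s-\rho e^{i\vartheta}}\,d\vartheta$$

*satisfies $|\Phi(s)|\le C$ for $s\ge0$, and $|\Phi(s)-1|\le C\tau^{\omega'}$ for $s\ge t$.*

*Proof.* Let $a=t/\rho$. The map $u\mapsto(a-u)/(1-au)$ preserves the unit disk. The function $\arctan$ is odd and maps that disk into the strip with real part in $(-\pi/4,\pi/4)$. Since $\cosh$ is even, $\cosh(T\Theta_a)$ is holomorphic in the disk and bounded by $\cosh T$. It is continuous up to the boundary except at $u=1$.

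Thus $q$ is holomorphic in the disk and continuous on its closure, with $q(1)=0$. It satisfies

$$q(0)=1,\qquad q(\bar u)=\overline{q(u)},\qquad|q(u)|\le C|1-u|\,\tau^{\omega'-1}.$$

On $[0,a]$ we have $0\le\Theta_a\le\omega'$, so $|q|\le1$. On $[a,1)$ the function $\Theta_a$ is purely imaginary, so $|q|\le2\tau^{\omega'}$.

By the residue theorem,

$$\frac1{2\pi}\int_{-\pi}^{\pi}q(e^{i\vartheta})\frac{s}{s-\rho e^{i\vartheta}}\,d\vartheta=\begin{cases}1-q(s/\rho),&0\le s<\rho,\\1,&s>\rho.\end{cases}$$

The function $\Phi$ is this integral with the arcs $|\sin\vartheta|<\eta$ removed. On those arcs, $u=e^{i\vartheta}$ satisfies $|1+\eta-u^2|\le3\eta$ and $\operatorname{Re}(1+\eta-u^2)\ge\eta$. The exponential factor in $q$ is therefore at most $e^9/n$ in modulus. Since $\tau\ge1/n$, we get $|q(u)|\le C|1-u|\tau^{\omega'}$ there.

For $v\ge0$ and $|u|=1$, the identity $|v-u|^2=(1-v)^2+v|1-u|^2$ implies $v|1-u|\le4|v-u|$. Taking $v=s/\rho$ shows that the removed arcs contribute at most $C\tau^{\omega'}$. The case $s=\rho$ follows by continuity. ∎

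### D.2 Completing the proof

Let $\mathcal R=\{z:\operatorname{Im}z\ge\eta^2,\ |z-\bar\gamma|\le2\ell^2\}$, and let $\mathcal R'$ be its $\eta^2/2$-neighborhood. By Lemma 1(b), $|\zeta(z)|\lessapprox1$ on $\mathcal R'$.

**Step 1: Calibration.** Each $\zeta_\vartheta$ satisfies the hypotheses of Lemma 1(c), with $\operatorname{Im}\zeta_\vartheta\ge\eta$ and $|\zeta_\vartheta|\le4$. So $\Psi(\zeta_\vartheta)$ is a feasible point in the definition of $\hat z_\vartheta$.

Since $\operatorname{rank}(\mathbf Z_c-\mathbf E)\le r+1$, Lemma 1(d) applies to $\hat m$. On its event, the criterion $|\hat m+1/\zeta_\vartheta|$ is $\tilde O(n^{-1/2})$ at $\Psi(\zeta_\vartheta)$, and hence at $\hat z_\vartheta$. Applying (d) again, and then (b), gives

$$|\zeta(\hat z_\vartheta)-\zeta_\vartheta|\lessapprox n^{-1/2}\quad\text{and}\quad\hat z_\vartheta\in\mathcal R\qquad\text{for all }\vartheta\in\mathcal A.\tag{10}$$

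**Step 2: A linear system for the ridge weights.** Write $\Sigma=V\Lambda V^\top$, where $V$ has $r$ orthonormal columns and $\Lambda\succeq tI$. Put $L=V\Lambda^{1/2}$. Then $X_i=\mu+LU_i$ with $U_i$ centered and isotropic, and $x=\mu+Lv$ with $\|v\|=\|x-\mu\|_\Sigma$. Let $\mathbf U$ have rows $U_i^\top$. Define

$$w=w(z)=\mathbf 1+\mathbf Z_c(\hat\Sigma_Z-z)^{-1}(x-\bar Z),\qquad b=x-\mathbf Z^\top w/n.$$

We have $\mathbf 1^\top w=n$ and $b=-z(\hat\Sigma_Z-z)^{-1}(x-\bar Z)$. Hence $\mathbf Zb+zw$ is a multiple of $\mathbf 1$.

Put $a_1=L^\top b$ and $a_2=\Lambda^{1/2}(v-\mathbf U^\top w/n)$. Substituting $\mathbf Z=\mathbf 1\mu^\top+\mathbf UL^\top+\mathbf E$ gives $b=Va_2-\mathbf E^\top w/n$. It also gives, for some scalar $a_0$,

$$(\mathbf E\mathbf E^\top/n-z)w=a_0\mathbf 1+\mathbf Ua_1+\mathbf EVa_2.$$

Thus $w=QFa$, where $F=[\mathbf 1,\mathbf U,\mathbf EV]$ and $a=(a_0,a_1,a_2)$. The three identities

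$$\mathbf 1^\top w/n=1,\qquad\mathbf U^\top w/n+\Lambda^{-1/2}a_2=v,\qquad V^\top\mathbf E^\top w/n+\Lambda^{-1/2}a_1-a_2=0$$

say that $Na=\mathbf v$, where $\mathbf v=(1,v,0)$ and

$$N=\frac{F^\top QF}n+\begin{pmatrix}0&0&0\\0&0&\Lambda^{-1/2}\\0&\Lambda^{-1/2}&-I\end{pmatrix}.$$

**Step 3: The deterministic system.** Let $G=V^\top(I+m\Gamma)^{-1}V$, and define

$$\bar N=\begin{pmatrix}m&0&0\\0&mI&\Lambda^{-1/2}\\0&\Lambda^{-1/2}&-G\end{pmatrix},\qquad\mathcal F(\zeta)=L^\top(\Sigma+\Gamma-\zeta)^{-1}L.$$

Put $S=\Sigma+\Gamma-\sigma_0^2I$ and $O=(S^\dagger)^{1/2}L$. Since $S\succeq\Sigma$, we have $\|O\|\le1$ and

$$\mathcal F(\zeta)=O^\top S(S+\sigma_0^2-\zeta)^{-1}O.\tag{11}$$

Thus $\mathcal F$ and its derivative are $\tilde O(1)$ wherever $|\zeta|\lessapprox1$ and $\operatorname{Im}\zeta\ge\eta^2/2$.

Let $z\in\mathcal R'$ and $\zeta=\zeta(z)$. The matrix $mG=V^\top(\Gamma-\zeta)^{-1}V$ has imaginary part at least $\operatorname{Im}\zeta/(1+|\zeta|)^2$ times the identity. Hence $\|G^{-1}\|\lessapprox1$.

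Put $M_1=L^\top(\Gamma-\zeta)^{-1}L$. In the lower $2r\times2r$ block of $\bar N$, the Schur complement of $-G$ is $m(I+M_1^{-1})$. The resolvent identity $\mathcal F=M_1-M_1\mathcal F$ shows that its inverse is $\mathcal F(\zeta)/m$. Since $\|\Lambda^{-1/2}\|\le\ell$, block inversion gives

$$\|\bar N^{-1}\|\lessapprox1,\qquad(0,mh,0)^\top\bar N^{-1}\mathbf v=h^\top\mathcal F(\zeta(z))v\quad(h\in\mathbb R^r).\tag{12}$$

**Step 4: Fluctuations.** Define

$$d_y=d(y,y^*)\vee n^{-1/(\alpha-1)},\qquad\mathbf f_y=\big(f_y(Y_i)-\mathbb Ef_y(Y)\big)_{i\le n},\qquad h_y=\mathbb E[U_1f_y(Y_1)].$$

Then $\|h_y\|\le2Dd_y$. Put $k_y=(0,mh_y,0)$. We claim that for each $z\in\mathcal R'$ the following bounds hold in $L^2$:

$$\|N-\bar N\|_F\lessapprox\frac r{\sqrt n},\qquad\|(N-\bar N)\bar N^{-1}\mathbf v\|\lessapprox\|\mathbf v\|\sqrt{\frac rn},\qquad\sup_y\frac{\|F^\top Q\mathbf f_y/n-k_y\|}{d_y}\lessapprox\sqrt{\frac rn}.\tag{13}$$

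For deterministic unit vectors $u,u'$, apply Lemma 1(a) to $Fu$ and $Fu'$. Use the independence of $U_i$ and $\varepsilon_i$, and the identity $m\Gamma-m^2\Gamma(I+m\Gamma)^{-1}\Gamma=I-(I+m\Gamma)^{-1}$. The result is $\|u^\top(N-\bar N)u'\|_{L^2}\lessapprox n^{-1/2}$. Summing squares over coordinates proves the first two bounds.

For the third, let $a\in\mathbb C^n$ be deterministic, and let $(g_i,Y_i)$ be IID with $\mathbb Eg_i^2\le1$. Symmetrization, (C2) and $|\mathbb Ef_y|\le2D\,d(y,y^*)$ give

$$\Big\|\sup_{d(y,y^*)\le s}\Big|\sum_ia_i\big(g_i\mathbf f_{y,i}-\mathbb E[g_i\mathbf f_{y,i}]\big)\Big|\Big\|_{L^2}\le Cs\|a\|.\tag{14}$$

Condition on $\mathbf E$. For a column $F_j$ of $[\mathbf 1,\mathbf EV]$, apply (14) with $g_i=1$ and $a=QF_j/n$. For a column $g$ of $\mathbf U$, split $g^\top Q\mathbf f_y/n$ into two parts.

- For the diagonal part, apply (14) with $a_i=Q_{ii}/n$. Its conditional mean is $(\operatorname{tr}Q/n)\,\mathbb E[g_1f_y(Y_1)]$, and Lemma 1(a) replaces $\operatorname{tr}Q/n$ by $m$.
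- The off-diagonal part equals $\frac4n\mathbb E_I\sum_{i\in I}\mathbf f_{y,i}\sum_{j\notin I}Q_{ij}g_j$, where $I$ is a uniformly random subset of the indices. Use Jensen's inequality, and condition on $I$ and the observations outside $I$. Then (14) applies to the sum over $i\in I$, with multipliers of norm at most $4\|Q\|\|g\|/n$.

Each coordinate of $F^\top Q\mathbf f_y/n-k_y$ therefore has supremum $\tilde O(s/\sqrt n)$ in $L^2$ over the ball of radius $s$. Summing over the coordinates and over $O(\ell)$ dyadic radii proves (13). The same argument gives $\sup_y|\mathbf 1^\top\mathbf f_y|/(nd_y)\lessapprox n^{-1/2}$ in $L^2$.

**Step 5: Uniformity in $z$.** Each quantity in (13) is a supremum of norms of holomorphic functions of $z$. By the mean value inequality, its supremum over $\mathcal R$ is at most $4/(\pi\eta^4)$ times its area integral over $\mathcal R'$.

Apply Markov's inequality with an extra factor $\ell^2$. We obtain an event of probability at least $1-1/\ell$ on which (10) holds, (13) holds for all $z\in\mathcal R$, and the last bound of Step 4 holds.

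On this event $\|N^{-1}\|\lessapprox1$, because $r/\sqrt n\le n^{-1/6}$. Moreover,

$$\frac{\mathbf f_y^\top w}n-k_y^\top\bar N^{-1}\mathbf v=\Big(\frac{F^\top Q\mathbf f_y}n-k_y\Big)^\top N^{-1}\mathbf v+k_y^\top N^{-1}(\bar N-N)\bar N^{-1}\mathbf v.$$

Combining this with (10)–(13) gives, for all $y$ and all $\vartheta\in\mathcal A$,

$$\big|\mathbf f_y^\top w(\hat z_\vartheta)/n-h_y^\top\mathcal F(\zeta_\vartheta)v\big|\lessapprox d_y\|\mathbf v\|\sqrt{r/n}.$$

By definition, $\hat w-\mathbf 1=\pi^{-1}\operatorname{Re}\int_{\mathcal A}q(e^{i\vartheta})(w(\hat z_\vartheta)-\mathbf 1)\,d\vartheta$. Use (11), the bound on $q$ in Lemma 2, and $\sqrt{r/n}\le\tau\ell^{-c_0}$ with $c_0$ large enough. This yields

$$\big|\mathbf f_y^\top\hat w/n-h_y^\top O^\top\Phi(S)Ov\big|\le Cd_y\|\mathbf v\|\tau^{\omega'}.\tag{15}$$

**Step 6: Bias.** In an eigenbasis of $S$, split $O$ into the square block $O_+$ belonging to the top $r$ eigenvalues and the remaining block $O_-$. Those eigenvalues are at least $t$, and $\Sigma\succeq S-\delta tI$. Hence $O_+O_+^\top\succeq(1-\delta)I$.

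Since $O_+$ is square and $\|O\|\le1$, it follows that $(1-\delta)I\preceq O_+^\top O_+\preceq I$ and $O_-^\top O_-\preceq\delta I$. Lemma 2 now gives

$$\|O^\top\Phi(S)O-I\|\le C(\delta+\tau^{\omega'}).\tag{16}$$

Concavity of $\arctan$ gives $\omega'\ge\omega(t)/\sqrt\rho\ge(1-\eta-\delta)\omega(t)$. Put $B=\tau^{\omega(t)}$. Since $\tau^{-\eta}\le e$ and $\delta^{-\delta}\le e^{1/e}$,

$$\tau^{\omega'}\le eB^{1-\delta}\le e(B\vee\delta)^{1-\delta}\le C(B+\delta).\tag{17}$$

**Step 7: Conclusion.** Since $\mathbf 1^\top\hat w=n$,

$$\hat R(y)-\hat R(y^*)=\mathbb Ef_y(Y)+\mathbf f_y^\top\hat w/n,\qquad R(y)-R(y^*)=\mathbb Ef_y(Y)+h_y^\top v.$$

At $y=\hat\varphi_\tau(x)$ the first expression is nonpositive. Therefore (C1) and (15)–(17) give

$$C_g\,d(y,y^*)^\alpha\le Cd_y(1+\|v\|)(\delta+\tau^{\omega(t)}).$$

If $d_y=d(y,y^*)$, divide by it. Otherwise $d(y,y^*)^{\alpha-1}\le1/n\le\tau^{\omega(t)}$. The theorem follows in both cases. ∎

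## Appendix E. Proof of Theorem 3

All models below have Gaussian covariates and errors, and $Y=o_S$ with $|\kappa|\le1/4$. Appendix A verifies (C0)–(C2), and the target is given by (4). It suffices to prove the bound separately for each of its two terms.

We use the usual reduction to testing. If two mixtures of models are within total variation distance $1/2$, and their targets are at least $2s$ apart, then every estimator errs by at least $s$ with probability at least $1/4$ in some model.

### E.1 Two elementary bounds

Let $U,U'$ be independent standard normal variables. Put $\delta'=\delta\wedge1$ and $x=\sqrt\theta\,e_1$, and let $\mathbb E[S\mid U,U']=(\operatorname{sign}U-\sqrt{2/\pi})/4$. Compare two models:

- $X=\sqrt\theta\,Ue_1$ and $\Gamma=\sigma_0^2I+\delta'\theta e_1e_1^\top$;
- $X=\sqrt\theta\,(U+\sqrt{\delta'}U')e_1$ and $\Gamma=\sigma_0^2I$.

They give the same law to $(Z,Y)$. Their values of $\kappa$ are $0$ and $-\sqrt{2/\pi}\,\delta'/\{4(1+\delta')\}$. This yields the term $\delta\wedge1$.

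Next, let $S$ be independent of $X$, with $\mathbb ES=\kappa=\pm1/(4\sqrt n)$. Pinsker's inequality bounds the total variation distance by $1/2$, which yields a term $n^{-1/2}$. This settles the case $t>1-6\eta$, because there $n^{-\omega(t)/2}\le Cn^{-1/2}$.

At $t=\ell^{-2}$ the claimed bound is of constant order, and decreasing $\theta$ enlarges the class. It remains to treat $\ell^{-2}\le t\le1-6\eta$.

### E.2 A signed measure with small moments

**Lemma 3.** *Let $0<a<1$, $0<\epsilon\le1$ and $k\ge3$. There are $u_1,\dots,u_k\in[a,1]$ and real $c_1,\dots,c_k$ such that*

$$\sum_j|c_j|\le1,\qquad\sum_jc_j=\tfrac12\epsilon^{\omega(a)},\qquad\Big|\sum_jc_ju_j^i\Big|\le\epsilon\quad(1\le i\le k-2).$$

*Proof.* Put $s=\epsilon^{\omega(a)}/2$. By Carathéodory's theorem, it suffices to show that $(s,0,\dots,0)$ belongs to the compact convex set

$$\operatorname{conv}\{\pm(1,u,\dots,u^{k-2}):u\in[a,1]\}+\{0\}\times[-\epsilon,\epsilon]^{k-2}.$$

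If it does not, separation gives a polynomial $P(u)=1+\sum_{i\ge1}p_iu^i$ with

$$\max_{[a,1]}|P|+\epsilon\sum_{i\ge1}|p_i|<s.$$

On the unit disk, $|P|\le|P(1)|+2\sum_{i\ge1}|p_i|<2s/\epsilon$.

With the principal square root, $\operatorname{Re}\Theta_a$ is bounded and harmonic on the disk slit along $[a,1]$. Apart from the point $1$, its boundary values are $0$ on the slit and $1$ on the circle. Its value at the origin is $\omega(a)$. The two-constants theorem, which is the maximum principle for $\log|P|$ [23, Section 4.3], gives

$$1=|P(0)|<s^{1-\omega(a)}(2s/\epsilon)^{\omega(a)}\le1.$$

This is a contradiction. ∎

### E.3 Completing the proof

Take $\Gamma=\sigma^2I$ and rescale as in (3). Then $\Gamma=\gamma I$ with $\gamma=\sqrt{n/p}\le1$.

**Step 1: Spikes.** Apply Lemma 3 with

$$k=\lfloor\ell^2\rfloor,\qquad\epsilon=n^{-1/2}\ell^{-5},\qquad a=t(1+\eta)/(1-3\eta).$$

Since $\omega(a)\le\omega(t)+C\eta$,

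$$\sum_jc_j\ge c\,(n\ell^{10})^{-\omega(t)/2}.\tag{18}$$

Put $t_j=(1-3\eta)u_j$ and $\lambda_j=t_j+1/t_j$. Also put $t_*=1-\eta$ and $\lambda_*=t_*+1/t_*$. Then $t_j\in[t(1+\eta),1-3\eta]$, $\lambda_*\ge2+\eta^2$ and $\lambda_j\ge\lambda_*+\eta^2$.

The Chebyshev polynomials $\mathsf U_i$ of the second kind satisfy $(\lambda_j-h)^{-1}=\sum_{i\ge1}\mathsf U_{i-1}(h/2)\,t_j^i$. For real $|h|\le\lambda_*$, we have $|\mathsf U_{i-1}(h/2)|\le i\,t_*^{-i}$. Since $(1-3\eta)/t_*\le1-2\eta$, for these $h$ we obtain

$$\Big|\sum_j\frac{c_j}{\lambda_j-h}\Big|\le\epsilon\sum_{i\ge1}i(1-2\eta)^i+\sum_{i>k-2}i(1-2\eta)^i\le\frac{\epsilon\ell^2}4+\frac{C\ell^3}{n^2}\le\frac1{\sqrt n\,\ell^3}.\tag{19}$$

**Step 2: Models.** Let $\Delta=\operatorname{diag}(t_j/(\gamma+t_j))$ and

$$\mathcal G=\{W\in\mathbb R^{p\times k}:\|W^\top W-\Delta\|\le\gamma\ell^{-4}\}.$$

For $W\in\mathcal G$, let $X\sim N(0,\Sigma)$ with $\Sigma=\gamma W(I-W^\top W)^{-1}W^\top$. Since $\Delta\succeq\ell^{-2}I/2$ and $I-\Delta\succeq\gamma I/2$, the nonzero eigenvalues of $\Sigma$ are $t_j(1+O(\ell^{-2}))$. They lie in $[t,1]$.

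Define $v,v'\in\mathbb R^k$, the evaluation point, and a coefficient vector by

$$v_j=\tfrac12\sqrt{(\gamma+t_j)(|c_j|+1/k)},\qquad v_j'=\frac{c_j}{16v_j},\qquad x=Wv,\qquad\beta=W(W^\top W)^{-1}v'.$$

Then $x\in\operatorname{range}\Sigma$ and $\beta^\top x=\sum c_j/16$. Moreover,

$$\|x\|_\Sigma^2=\frac{v^\top(I-W^\top W)v}{\gamma}\le2\sum_j\frac{v_j^2}{\gamma+t_j}\le1,\qquad\beta^\top\Sigma\beta\le2\sum_j(\gamma+t_j)v_j'^2\le1.$$

Under hypothesis $\pm$, let $Y^\circ$ be $\pm\beta^\top X$ plus an independent standard normal variable, and let $S=\operatorname{sign}Y^\circ$. Then

$$\kappa=\pm\sqrt{2/\pi}\;\beta^\top x\,/\sqrt{1+\beta^\top\Sigma\beta}.$$

By (4) and (18), the targets under the two hypotheses have the required separation. Let $\mathbf Y^\circ$ collect the $n$ latent responses. It suffices to find a prior on $\mathcal G$ under which the two laws of $(\mathbf Z,x,\mathbf Y^\circ)$ are at total variation distance $o(1)$. The law of $(W,\mathbf Z)$ is the same under both hypotheses.

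**Step 3: A typical event.** Put $H=\mathbf Z\mathbf Z^\top/n-(\gamma+1/\gamma)I$. Let $\mathcal E$ be the event that

$$\|H\|\le\lambda_*\qquad\text{and}\qquad\Big|\frac1n\operatorname{tr}(\lambda_j-H)^{-1}-\frac1{\gamma+1/t_j}\Big|\le\ell^{-5}\quad(j\le k).$$

We show that $\mathbb P(\mathcal E\mid W)\to1$ uniformly on $\mathcal G$.

Represent $\mathbf Z$ in law as $\mathbf E(I+\Sigma/\gamma)^{1/2}$, where $\mathbf E$ has IID $N(0,\gamma)$ entries. Then

$$H=H_0+\frac{\mathbf E\Sigma\mathbf E^\top}{n\gamma},\qquad H_0=\frac{\mathbf E\mathbf E^\top}n-(\gamma+1/\gamma)I.$$

Let $V$ be an orthonormal basis of $\operatorname{range}\Sigma$. By (F3), with probability tending to one, $\|H_0\|\le2+\eta^2/2$ and $\|\mathbf EV\|^2\le4n\gamma$.

For this noise, $\Psi(\gamma+u)=\gamma+1/\gamma+u+1/u$. Apply Lemma 1(a) and (c) at $\zeta_0=\gamma+1/t_*+i\ell^{-10}$, using the columns of $\mathbf EV/\sqrt\gamma$. They show that $V^\top\mathbf E^\top Q\mathbf EV/(n\gamma)$ is within $\tilde O(n^{-1/2})$ of $(\gamma-\zeta_0)^{-1}I$ in $L^2$. The resolvent identity gives $\|Q-(H_0-\lambda_*)^{-1}\|\le C\ell^{-6}$. Hence, with probability tending to one,

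$$\frac{V^\top\mathbf E^\top(\lambda_*-H_0)^{-1}\mathbf EV}{n\gamma}=t_*I+O(\ell^{-6})\preceq I.$$

Equivalently, $\mathbf EVV^\top\mathbf E^\top/(n\gamma)\preceq\lambda_*I-H_0$. Since $\Sigma\preceq VV^\top$, we get $H_0\preceq H\preceq\lambda_*I$, and so $\|H\|\le\lambda_*$.

For the traces, note that $\operatorname{rank}(\mathbf Z-\mathbf E)\le k$. Apply Lemma 1(c) and (d) at $\zeta_0=\gamma+1/t_j+i\ell^{-10}$. Moving to the real point $\lambda_j$ again costs $O(\ell^{-6})$, which proves the claim.

**Step 4: The prior.** Let $W_j$ be the columns of $W$, and put

$$z_j=\gamma+1/\gamma+\lambda_j=(\gamma+t_j)(\gamma+1/t_j)/\gamma.$$

The set $\mathcal G$ is compact with nonempty interior. Give it the prior density proportional to

$$\det(I-W^\top W)^{-n/2}\exp\Big(-\frac n{2\gamma}\sum_jz_j\|W_j\|^2\Big).$$

Since $(\gamma I+\Sigma)^{-1}=(I-WW^\top)/\gamma$, the likelihood of $\mathbf Z$, as a function of $W$, is proportional to

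$$\det(I-W^\top W)^{n/2}\exp\Big(\frac1{2\gamma}\sum_j\|\mathbf ZW_j\|^2\Big).$$

The determinants cancel. For $\mathbf Z\in\mathcal E$, the posterior is therefore the law of independent columns

$$W_j\sim N(0,C_j),\qquad C_j=\frac\gamma n\,(z_j-\mathbf Z^\top\mathbf Z/n)^{-1},\tag{20}$$

conditioned on $W\in\mathcal G$.

Let $h_1,\dots,h_n$ be the eigenvalues of $H$. The eigenvalues of $C_j$ are $\gamma/\{n(\lambda_j-h_i)\}$, together with $\gamma/(nz_j)$ repeated $p-n$ times. On $\mathcal E$ this gives

$$\operatorname{tr}C_j=\gamma\Big(\frac{\gamma^{-2}-1}{z_j}+\frac1{\gamma+1/t_j}\Big)+O(\gamma\ell^{-5})=\Delta_{jj}+O(\gamma\ell^{-5}),\qquad\|C_j\|_F^2\le\frac{2\gamma^2\ell^4}n.$$

Under (20), it follows that $\mathbb E\|W^\top W-\mathbb EW^\top W\|_F^2\le4k^2\gamma^2\ell^4/n$. By Chebyshev's inequality, $\mathcal G$ has probability $1-O(\ell^{16}/n)$. We may thus replace the posterior by the unconditioned law (20), at a cost of $o(1)$ in total variation.

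**Step 5: A Gaussian comparison.** Given $Z$ and $W$, the vector $X$ is normal with mean $WW^\top Z$ and covariance $\gamma WW^\top$. Therefore

$$\mathbf Y^\circ\mid\mathbf Z,W\ \sim\ N\big(\pm\mathbf ZWv',\,(1+\gamma\|v'\|^2)I\big).$$

Use this formula and $x=Wv$ also for $W\notin\mathcal G$.

Fix $\mathbf Z\in\mathcal E$. Under (20), the pair $(x,\mathbf Y^\circ)$ is centered Gaussian, with

$$\operatorname{Cov}(x)=\Omega=\sum_jv_j^2C_j,\qquad\operatorname{Cov}(\mathbf Y^\circ,x)=\pm B,\qquad B=\frac1{16}\mathbf Z\sum_jc_jC_j.$$

Given $x$, the two laws of $\mathbf Y^\circ$ have means $\pm B\Omega^{-1}x$ and a common covariance that is at least $I$. The Kullback–Leibler divergence between the two joint laws is therefore at most

$$2\operatorname{tr}(B\Omega^{-1}B^\top)=\frac1{128}\sum_{i=1}^n\gamma\Big(h_i+\gamma+\frac1\gamma\Big)\frac{\big(\sum_jc_j/(\lambda_j-h_i)\big)^2}{\sum_jv_j^2/(\lambda_j-h_i)}.$$

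Here $\gamma(h_i+\gamma+1/\gamma)\le5$. Also $\lambda_j-h_i\le5\ell^2$ and $\sum_jv_j^2\ge\ell^{-2}/4$, so each denominator is at least $\ell^{-4}/20$. By (19), the divergence is at most $\ell^{-2}$.

Pinsker's inequality, together with Steps 3 and 4, shows that the two laws of $(\mathbf Z,x,\mathbf Y^\circ)$ are at total variation distance $o(1)$, uniformly in $p\ge n$ and $t$. The observed responses are functions of $\mathbf Y^\circ$, so the testing reduction completes the proof. ∎
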